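# No Finite List of Path Criteria Is Complete for Pruning Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable can be pruned from a causal graph if the causal effect of interest remains identifiable when the variable is considered latent. Tikka and Karvanen (2018) gave sufficient criteria for pruning in terms of paths. We ask whether such a list of criteria can be completed, and show without any complexity assumption that it cannot. For every finite list there are arbitrarily large graphs in which all but a bounded number of variables can be pruned and the list detects none of them. Identifiability itself has no characterization of this kind either. Recursion restores completeness, and a number of rounds linear in the number of variables is necessary and sufficient. These results rest on a correspondence between pruning and monotone Boolean circuits. The correspondence also describes the possible outcomes of pruning and shows that identifiability is P-complete.

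## 1. Introduction

Whether a causal effect is identifiable from an observed distribution can be decided by a recursive algorithm (Huang and Valtorta, 2006; Shpitser and Pearl, 2006). In practice, graphical criteria are often preferred, because they can be checked by following paths. For example, the effect of a single variable is identifiable if no bidirected path joins the variable to one of its children (Tian and Pearl, 2002).

Tikka and Karvanen (2018) used criteria of this type to find variables that are not needed for identification. Their three criteria detect certain variables that are connected to the outcome only through the treatment, that are attached to the graph by one vertex, or that can be made latent without violating the condition of Tian and Pearl. They observed that the result depends on the order in which variables are examined, and that more is achieved when the criteria are applied recursively. Tabell et al. (2026) extended pruning to multiple data sources.

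A small example shows that the three criteria do not find every unnecessary variable. Consider the effect of $X$ on $Y$ in the graph with edges
$$
Z_3\to Z_1\to H\to X\to Y,\qquad Z_2\to H,\qquad X\leftrightarrow Z_3\leftrightarrow Z_2,\qquad H\leftrightarrow Y .
$$
The effect is identifiable exactly when, besides $X$ and $Y$, we observe $H$ and at least two of $Z_1,Z_2,Z_3$. Thus $Z_2$ can be pruned. The first two criteria do not apply to it, and the third fails because making $Z_2$ latent creates the path $X\leftrightarrow Z_3\leftrightarrow H\leftrightarrow Y$. We could add a fourth criterion for this case and continue in the same way. Would the list ever become complete?

We show that it would not, even if the criteria may nest statements about paths, latent projections and numbers of vertices in any manner. The obstacle is that pruning can perform computation. Every monotone circuit can be turned into a causal graph, with one vertex per gate, so that making an input variable latent sets that input to zero.

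To our knowledge, neither this incompleteness nor the P-completeness of identifiability has been shown before. Akbari et al. (2022) proved NP-hardness of a different problem, the selection of interventions of minimum cost. Lodato et al. (2026) studied the nesting in the output of one algorithm, ID. Our lower bound applies to every recursive procedure built from path criteria.

The method comes from finite model theory. The inability of path operators to evaluate circuits on unordered structures goes back to Immerman (1981, 1987). We use parity gadgets as in Cai et al. (1992), arranged in layers as in Berkholz and Nordström (2016), and we match paths step by step as in the game of Grädel (1992). Fürer (2001) proved a linear lower bound on rounds without path operators. Replacing path operators by quantifiers loses a logarithmic factor, which we avoid by a direct argument.

Section 2 gives the definitions and Section 3 describes identifiability in latent projections. Section 4 relates pruning to circuits. The incompleteness theorem is proved in Section 5 and extended to recursive criteria in Section 6. Section 7 discusses its scope.

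## 2. Definitions

A *semi-Markovian graph* (SMG) $G$ has a vertex set $\mathbf V$, directed edges that form no cycle, and bidirected edges. We write $n=|\mathbf V|$. The subgraph induced by $\mathbf A$ is $G[\mathbf A]$, and $\mathrm{An}(\mathbf A)_G$ consists of $\mathbf A$ and its ancestors. A graph is a *C-component* if it is connected by its bidirected edges. The effect of interest is $P_{\mathbf x}(\mathbf y)$, where $\mathbf X$ and $\mathbf Y$ are disjoint. It is *identifiable* if any two causal models for $G$ with the same positive observed distribution agree on it.

The *latent projection* $L(G,\mathbf V\setminus\mathbf Z)$ has the vertex set $\mathbf V\setminus\mathbf Z$. It contains $U\to V$ if $G$ has a directed path from $U$ to $V$ with all inner vertices in $\mathbf Z$. It contains $U\leftrightarrow V$ if $G$ has a path between them with all inner vertices in $\mathbf Z$, no colliders, and arrowheads at both ends.

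**Definition 1 (identifying set).** A set $\mathbf W\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ is *identifying* if the effect is identifiable in $L(G,\mathbf W\cup\mathbf X\cup\mathbf Y)$. A variable $Z\notin\mathbf X\cup\mathbf Y$ is *prunable* if the effect is identifiable in $L(G,\mathbf V\setminus\{Z\})$.

We next specify what counts as a criterion. The language is transitive closure logic with counting quantifiers. Its variables range over vertices.

**Definition 2 (path formula).** *Path formulas* are formed by the following rules.

1. The statements $u=v$, $u\to v$, $u\leftrightarrow v$, $u\in\mathbf X$ and $u\in\mathbf Y$ are formulas.
2. Negations, conjunctions and disjunctions of formulas are formulas.
3. If $\varphi$ is a formula and $m$ is a positive integer, then "at least $m$ vertices $u$ satisfy $\varphi$" is a formula.
4. If $\varphi(\bar u,\bar v)$ is a formula, where $\bar u$ and $\bar v$ are tuples of equal length, then "there is a $\varphi$-path from $\bar w$ to $\bar w'$" is a formula. It means that there are tuples $\bar w=\bar a_0,\bar a_1,\dots,\bar a_r=\bar w'$, with $r\geq1$, such that $\varphi(\bar a_{i-1},\bar a_i)$ holds for all $i$. Any other free variables of $\varphi$ are held fixed.

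The *depth* of a formula is the largest number of nested uses of rules 3 and 4. Its *width* is the largest number of free variables of a subformula, where $\bar u$ and $\bar v$ count as free in the formula $\varphi$ of rule 4.

A *sentence* has no free variables, and a *path criterion* has one. A criterion is *sound* if, whenever the effect is identifiable, every vertex that satisfies the criterion is prunable.

Rule 4 expresses ancestors, descendants, connected components and maximal C-components. It also expresses them in a graph whose vertices and edges are themselves given by formulas, such as a latent projection or a graph with the incoming edges of $\mathbf X$ removed. The conditions of Corollaries 11, 13 and 16 of Tikka and Karvanen (2018) are therefore path formulas, and so is the condition of Tian and Pearl (2002).

## 3. Hedges in Latent Projections

Let $\mathbf D=\mathrm{An}(\mathbf Y)_{G[\mathbf V\setminus\mathbf X]}$. We describe the hedges of Shpitser and Pearl (2006) by the vertex sets of their two forests.

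**Definition 3 (hedge).** A *hedge* is a pair $(\mathbf F,\mathbf S)$ such that $\emptyset\neq\mathbf S\subseteq\mathbf F\cap\mathbf D$, both $G[\mathbf F]$ and $G[\mathbf S]$ are C-components, $\mathbf F=\mathrm{An}(\mathbf S)_{G[\mathbf F]}$ and $\mathbf F\cap\mathbf X\neq\emptyset$.

**Theorem 4 (Shpitser and Pearl, 2006; Huang and Valtorta, 2006).** *The effect is identifiable if and only if there is no hedge.*

Hedges are found by the recursion of Tian (2002). For $R\in\mathbf D$, let $\mathbf S_R$ be the vertex set of the maximal C-component of $G[\mathbf D]$ that contains $R$. Let $\mathbf T_0(R)=\mathbf V$. Let $\mathbf T_{i+1}(R)$ be the vertex set of the maximal C-component containing $R$ in the subgraph induced by $\mathrm{An}(\mathbf S_R)_{G[\mathbf T_i(R)]}$.

**Lemma 5.** *There is a hedge if and only if $\mathbf T_n(R)\cap\mathbf X\neq\emptyset$ for some $R\in\mathbf D$.*

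**Proof.** The sets $\mathbf T_i(R)$ decrease and contain $\mathbf S_R$, so they are constant from $i=n$ on. If $\mathbf T_n(R)$ meets $\mathbf X$, then $(\mathbf T_n(R),\mathbf S_R)$ is a hedge. Conversely, let $(\mathbf F,\mathbf S)$ be a hedge and let $R\in\mathbf S$. Then $\mathbf S\subseteq\mathbf S_R$, and induction gives $\mathbf F\subseteq\mathbf T_i(R)$ for all $i$. ∎

It is convenient to keep latent vertices in the graph, much as in Tian (2002). For $\mathbf Z\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$, let $G^{\mathbf Z}$ be obtained from $G$ by adding a bidirected edge between each member of $\mathbf Z$ and each of its children.

**Lemma 6.** *The effect is identifiable in $G'=L(G,\mathbf V\setminus\mathbf Z)$ if and only if it is identifiable in $G^{\mathbf Z}$.*

**Proof.** The set $\mathbf D$ is unchanged in $G^{\mathbf Z}$ and becomes $\mathbf D\setminus\mathbf Z$ in $G'$.

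For $\mathbf A\subseteq\mathbf V\setminus\mathbf Z$, let $\mathbf A^+$ consist of $\mathbf A$ and the vertices on directed paths that end in $\mathbf A$ and otherwise lie in $\mathbf Z$. In $G^{\mathbf Z}[\mathbf A^+]$, every added vertex is joined to $\mathbf A$ by both a directed and a bidirected path. Each edge of $G'[\mathbf A]$ arises from a path in $G[\mathbf A^+]$. If the edge is bidirected, all directed edges of that path have their tails in $\mathbf Z$, so the path gives a bidirected path of $G^{\mathbf Z}$. Hence a hedge $(\mathbf F,\mathbf S)$ of $G'$ gives a hedge $(\mathbf F^+,\mathbf S^+)$ of $G^{\mathbf Z}$.

Conversely, let $(\mathbf F,\mathbf S)$ be a hedge of $G^{\mathbf Z}$. By enlarging both sets we may assume that $\mathbf S$ induces a maximal C-component of $G^{\mathbf Z}[\mathbf D]$. A member of $\mathbf S\cap\mathbf Z$ has a child in $\mathbf D$, and this child is then in $\mathbf S$. Every other member of $\mathbf F\cap\mathbf Z$ has a child in $\mathbf F$. Fix one such child for each. For $V\in\mathbf F$, let $\pi(V)$ be the first vertex outside $\mathbf Z$ on the route that starts at $V$ and follows the fixed children. Then $\pi$ maps $\mathbf F$ onto $\mathbf F\setminus\mathbf Z$ and $\mathbf S$ onto $\mathbf S\setminus\mathbf Z$.

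Suppose that $U\leftrightarrow V$ in $G^{\mathbf Z}[\mathbf F]$ and $\pi(U)\neq\pi(V)$. The routes from $U$ and $V$ are disjoint. In $G$ their starting points are joined by a bidirected edge or by a directed edge with its tail in $\mathbf Z$. In both cases $\pi(U)\leftrightarrow\pi(V)$ in $G'$. Thus $\mathbf F\setminus\mathbf Z$ and $\mathbf S\setminus\mathbf Z$ induce C-components of $G'$. Every vertex of $\mathbf F$ has a directed path within $\mathbf F$ to $\mathbf S$, and from there to $\mathbf S\setminus\mathbf Z$. Therefore $(\mathbf F\setminus\mathbf Z,\mathbf S\setminus\mathbf Z)$ is a hedge of $G'$. The claim follows from Theorem 4. ∎

Adding bidirected edges preserves hedges, so a superset of an identifying set is identifying. Suppose that the effect is identifiable and that we examine the variables in some order, making each latent if identifiability is retained. The outcome is a minimal identifying set. Every minimal identifying set is the outcome of some order, namely one that lists its members last.

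## 4. Outcomes of Pruning

A *monotone circuit* $C$ consists of a node $H$ with constant value 0, a set $\mathbf I$ of inputs, and a sequence of gates whose operands are earlier nodes. An OR gate has two operands. An AND gate has any number of operands, and its value is 1 if it has none. One node is the output. We write $C(\mathbf J)$ for the output value when exactly the inputs in $\mathbf J\subseteq\mathbf I$ are 1.

The SMG $G(C)$ has the nodes of $C$ and four further vertices $X,Y,B_1,B_2$. Its edges are as follows.

| Part | Directed edges | Bidirected edges |
|---|---|---|
| fixed part | $B_1\to B_2\to X\to Y$ | $X\leftrightarrow B_1\leftrightarrow Y$ |
| constant $H$ | $H\to X$ | $H\leftrightarrow Y$ |
| input $I$ | $I\to H$ | |
| AND gate $N$ | $N\to N'$ for each operand $N'$ | $N\leftrightarrow Y$ |
| OR gate $N=N'\vee N''$ | $N\to N'$ | $N\leftrightarrow N''$ |
| every gate $N$ | $N\to B_1$ and $N\to B_2$ | |
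| output $N$ | | $N\leftrightarrow X$ |

The graph is acyclic because directed edges between nodes of $C$ point to earlier nodes. The fixed part is the napkin graph, in which $B_2$ is a trapdoor variable (Helske et al., 2021). Here it prevents the gates from being pruned.

**Theorem 7.** *A set $\mathbf W$ is identifying for $P_x(y)$ in $G(C)$ if and only if it contains $H$, $B_1$, $B_2$ and all gates, and $C(\mathbf W\cap\mathbf I)=1$.*

**Proof.** Let $\mathbf Z=\mathbf V\setminus(\mathbf W\cup\{X,Y\})$. By Lemma 6 we may work in $G(C)^{\mathbf Z}$. Since $\mathbf D=\{Y\}$, a hedge is given by a set $\mathbf F\supseteq\{X,Y\}$ that induces a C-component in which every vertex is an ancestor of $Y$.

If $H\in\mathbf Z$, then $\{H,X,Y\}$ is such a set. If $B_1$ or $B_2$ is in $\mathbf Z$, we take $\{B_1,B_2,X,Y\}$. If a gate $N$ is in $\mathbf Z$, we take $\{N,B_1,B_2,X,Y\}$. It remains to consider $\mathbf Z\subseteq\mathbf I$. Evaluate the circuit with the inputs in $\mathbf Z$ set to 0 and the others to 1.

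Assign *anchors* as follows:

- The anchor of $H$ and of each AND gate is $Y$.
- The anchor of an OR gate is its second operand.
- The anchor of an input in $\mathbf Z$ is $H$.
- The anchor of $X$ is the output.

Other vertices have no anchor. Apart from the two edges at $B_1$, the bidirected edges are exactly those that join a vertex to its anchor.

Suppose that the output is 0. Let $\mathbf F$ consist of $X$, $Y$ and all nodes of value 0. Each such node other than $H$ has a child that is an earlier node of value 0. Its anchor is $Y$ or an earlier node of value 0. By induction, each such node has both a directed and a bidirected path to $Y$ within $\mathbf F$. The anchor of $X$ is in $\mathbf F$, so $\mathbf F$ gives a hedge.

Suppose that the output is 1 and that some set $\mathbf F$ gives a hedge. The vertex $B_2$ has no bidirected edges, so $B_2\notin\mathbf F$. It is the only child of $B_1$, so $B_1\notin\mathbf F$.

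Consider a bidirected path within $\mathbf F$ that ends at $Y$. Since $Y$ has no anchor, it is the anchor of the preceding vertex. Each vertex has at most one anchor, so by moving backwards we see that every vertex on the path is followed by its anchor. Thus every member of $\mathbf F\setminus\{Y\}$ has an anchor in $\mathbf F$. In particular, the output is in $\mathbf F$.

Let $N$ be the earliest node of value 1 in $\mathbf F$. It is not an input, because inputs of value 1 have no anchor. It is not an AND gate, because its child in $\mathbf F$ would be an earlier node of value 1. If it is an OR gate, its child in $\mathbf F$ and its anchor are its two operands, and one of them has value 1. This is again a contradiction. ∎

Consequently, every nonempty family of mutually incomparable sets is the family of outcomes of pruning in some graph, apart from variables common to all outcomes. The next result shows that circuits also determine, up to a polynomial, how large that graph must be.

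**Theorem 8.** *For every SMG and every effect, the identifying sets are recognized by a monotone circuit with $O(n^5)$ gates.*

**Proof.** Take as inputs the indicators of membership in the latent set $\mathbf Z$. The presence of each bidirected edge of $G^{\mathbf Z}$ is a constant or an input. Reachability from a given set, along given edges and within a given set of vertices, is computed from the indicators of these three objects by $O(n^3)$ binary AND and OR gates. The test of Lemma 5 in $G^{\mathbf Z}$ is composed of $O(n^2)$ such computations and uses no negation. By Lemma 6, this gives a monotone circuit for non-identifiability in terms of the latent variables. Exchanging AND with OR, and 0 with 1, gives one for identifiability in terms of the observed variables. ∎

**Corollary 9.** *The following statements hold already for a single treatment and a single outcome.*

1. *Identifiability is P-complete under logarithmic space reductions. So is prunability of a given variable for an identifiable effect.*
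2. *It is NP-complete to decide whether a given variable belongs to some minimal identifying set.*
3. *Unless $\mathrm P=\mathrm{NP}$, the minimal identifying sets cannot be listed in time polynomial in the combined size of the graph and the list.*

**Proof.** Membership in P and in NP follows from Section 3. Evaluating a monotone circuit $C$ whose inputs have been replaced by constants is P-complete (Goldschlager, 1977). Its value is 1 exactly when the effect is identifiable in $G(C)$. For a new input $I$, the effect is always identifiable in $G(I\vee C)$, and $I$ is prunable exactly when $C$ has value 1.

For the other claims we use a standard reduction for monotone formulas (compare Gurvich and Khachiyan, 1999). Let $\psi$ be a formula in conjunctive normal form with $m$ variables. Replace the two literals of variable $j$ by inputs $I_j$ and $I_j'$ to obtain $\psi^+$, and let
$$
C=(I_0\wedge\psi^+)\vee\bigvee_{j=1}^m(I_j\wedge I_j').
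$$
If $\psi$ is unsatisfiable, the minimal sets accepted by $C$ are the $m$ pairs $\{I_j,I_j'\}$. If $\psi$ is satisfiable, some accepted set contains no such pair, and its minimal accepted subsets contain $I_0$. Claim 2 now follows from Theorem 7. For claim 3, run the listing algorithm for the time allowed for $m$ sets. Then $\psi$ is unsatisfiable exactly when the algorithm stops without listing a set that contains $I_0$. ∎

In contrast, minimal adjustment sets can be listed with polynomial delay (van der Zander et al., 2019).

## 5. Incompleteness of Path Criteria

We now construct two circuits that behave differently although path formulas of given width and depth cannot distinguish their graphs. The argument has three steps.

1. We build a layered system of parity equations without short cycles.
2. We show that a locally consistent change of values can be carried along a path of any length, at the cost of a constant number of layers.
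3. We encode the system as a circuit and apply Theorem 7.

Fix a positive integer $\kappa$ and let $\lambda=\kappa+3\kappa^2$. Choose an integer $\mu\geq\kappa$ that is not a sum of at most $3\lambda$ numbers of the form $\pm(2^j-1)$ with $j\geq1$. Such a $\mu$ exists, because these sums occupy at most $(2m+1)^{3\lambda}$ residue classes modulo $2^m$, which is fewer than $2^m$ for large $m$.

Free groups are residually finite. Hence there is a finite group $\Gamma$ with elements $\sigma,\tau$ such that no nonempty reduced word in $\sigma^{\pm1},\tau^{\pm1}$ of length at most $2\mu$ equals the identity. Both $\mu$ and $\Gamma$ depend only on $\kappa$.

For an integer $\ell$, call the elements of $\Omega=\{0,\dots,\ell\}\times\Gamma$ *sites*. The first coordinate of a site is its *level*, and $\Omega_{>h}$ is the set of sites above level $h$. For $s=(i,g)$ with $i\geq1$, let
$$
p(s)=(i-1,g\sigma),\qquad q(s)=(i-1,g\tau).
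$$
The undirected graph that joins each $s$ to $p(s)$ and $q(s)$ has no cycle of length at most $2\mu$, since a cycle spells a reduced word.

We treat sets of sites as vectors over the field with two elements, so their sum is the symmetric difference. For $E\subseteq\Omega_{>0}$ define
$$
\partial E=\sum_{s\in E}\{s,p(s),q(s)\}.
$$

**Lemma 10.** *Let $h\geq0$, $E\subseteq\Omega_{>h}$ and $|E|\leq\mu$. Then*

1. *$|E|\leq|\partial E|$;*
2. *if $|\partial E\cap\Omega_{>h}|\leq\lambda$, then $|E|\neq\mu$.*

**Proof.** Let $\Phi$ consist of the arrows from $s$ to $p(s)$ and to $q(s)$ for $s\in E$, together with their endpoints. It has $2|E|\leq2\mu$ edges, so its underlying graph is a forest and has at least $2|E|$ vertices. The triples $\{s,p(s),q(s)\}$ cover these vertices with $3|E|$ incidences. At least $|E|$ vertices are therefore covered exactly once, and they belong to $\partial E$. This proves the first claim.

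Let $d(t)\in\{0,1,2\}$ be the number of arrows of $\Phi$ into the site $t$, and let $\delta(t)=1_E(t)-d(t)$. Then $\delta(t)$ is odd exactly when $t\in\partial E$. Vertices of $\Phi$ with $d(t)=0$ lie in $\partial E\cap\Omega_{>h}$, so there are at most $\lambda$ of them. A forest has no more edges than vertices, so there are also at most $\lambda$ vertices with $d(t)=2$. It follows that
$$
\sum_{t\in\Omega_{>h}}|\delta(t)|\leq3\lambda .
$$
Give a site $t$ of level $h+j$ the weight $w(t)=2^j-1$, which is zero on level $h$. Over the integers,
$$
\sum_{t\in\Omega_{>h}}\delta(t)w(t)=\sum_{s\in E}\bigl(w(s)-w(p(s))-w(q(s))\bigr)=|E| .
$$
Thus $|E|$ is a sum of at most $3\lambda$ numbers $\pm(2^j-1)$, and it differs from $\mu$. ∎

For every $e\subseteq\Omega$ there is a unique $\hat e\subseteq\Omega_{>0}$ such that $\partial\hat e$ and $e$ agree on $\Omega_{>0}$. It is found level by level from the top and depends linearly on $e$. Define
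$$
\|e\|_h=|\hat e\cap\Omega_{>h}| .
$$
This quantity is subadditive in $e$ and nonincreasing in $h$. It counts the equations $x_s=x_{p(s)}+x_{q(s)}$ needed to deduce $\sum_{s\in e}x_s$ when all values up to level $h$ are known.

A *flip* on $U\subseteq\Omega$ is a function $f:U\to\{0,1\}$. We write $f(e)=\sum_{s\in e}f(s)$ modulo 2. The flip is *$h$-admissible* if $f(e)=0$ for all $e\subseteq U$ with $\|e\|_h\leq\kappa$. Admissibility is preserved when $f$ is restricted or $h$ is decreased.

**Lemma 11.** *Let $U_1,\dots,U_r$ be sets of at most $\kappa$ sites, each containing $U$, and let $f$ be an $(h+\mu)$-admissible flip on $U$. Then $f$ has $h$-admissible extensions $f_i$ to $U_i$ such that $f_i$ and $f_{i+1}$ agree on $U_i\cap U_{i+1}$ for all $i<r$.*

**Proof.** Consider the following linear equations in the unknowns $f_i(s)$:

- (a) $f_i(e)=0$ for each $e\subseteq U_i$ with $\|e\|_h\leq\kappa$;
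- (b) $f_i(s)+f_{i+1}(s)=0$ for each $i<r$ and $s\in U_i\cap U_{i+1}$;
- (c) $f_r(s)=f(s)$ for each $s\in U$.

A solution gives the required extensions. If there is none, some of the equations sum to $0=1$. For $1\leq i<r$, let $e_i$ be the set of sites whose equation (b) with index $i$ is used in this sum. Let $e_r$ be the set of sites whose equation (c) is used, and let $e_0=\emptyset$. Then $|e_i|\leq\kappa$ for all $i$, and $f(e_r)=1$.

The unknowns with index $i$ cancel, so $e_{i-1}+e_i$ is a sum of subsets of $U_i$ that occur in (a). These subsets span a space of dimension at most $\kappa$, so at most $\kappa$ of them are needed. Hence
$$
\|e_{i-1}+e_i\|_h\leq\kappa^2 .
$$

Let $E_i=\hat e_i\cap\Omega_{>h}$. Sites on or below level $h$ contribute nothing to $\partial\hat e_i$ above level $h$, so $\partial E_i$ agrees with $e_i$ on $\Omega_{>h}$. We can pass from $E_{i-1}$ to $E_i$ by adding or deleting one site at a time, in at most $\kappa^2$ steps. Each step changes $\partial E$ at three sites, so every intermediate set $E$ satisfies
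$$
|\partial E\cap\Omega_{>h}|\leq\kappa+3\kappa^2=\lambda .
$$
The size of $E$ starts at zero and changes by one at each step. By Lemma 10 it never equals $\mu$. Therefore $|E_r|<\mu$.

Some level $j\in\{h+1,\dots,h+\mu\}$ thus contains no site of $E_r$. Let $E'$ be the part of $E_r$ above level $j$. The set $\partial E'$ lies on or above level $j$, and $\partial(E_r\setminus E')$ lies below it. Hence $\partial E'\subseteq e_r$, and Lemma 10 gives
$$
\|e_r\|_{h+\mu}\leq|E'|\leq|\partial E'|\leq\kappa .
$$
Admissibility of $f$ now implies $f(e_r)=0$, a contradiction. ∎

The loss $\mu$ in Lemma 11 does not depend on the length $r$. This is what makes the bound in our main theorem linear.

**Theorem 12.** *For every $k$ there is a constant $c$ with the following property. For all $d\geq1$ and $n>cd$ there are SMGs $G_0$ and $G_1$ on $n$ vertices, with a single treatment and a single outcome, such that*

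1. *the effect is identifiable in both graphs;*
2. *in $G_0$ it remains identifiable when a suitable set of at least $n-cd$ variables is made latent, whereas in $G_1$ no variable is prunable;*
3. *the graphs satisfy the same sentences of width at most $k$ and depth at most $d$.*

**Proof.** Use the construction above with $\kappa=4(k+2)$ and $\ell=d\mu+\kappa+1$. Fix a site $s^*$ of level $\ell$. The indices $\alpha,\beta,\gamma$ range over $\{0,1\}$ and are added modulo 2.

*The graphs.* For a site $s$ of level 0, let $A_{s,0}$ be an AND gate without operands, and let $A_{s,1}$ be an AND gate with the single operand $H$. For every other site define the gates
$$
O_{s,\alpha,\beta}=A_{p(s),\alpha}\vee A_{q(s),\beta},
\qquad
A_{s,\gamma}=\bigwedge_{\alpha+\beta+\gamma=1}O_{s,\alpha,\beta}.
$$
By induction on the level, $A_{s,0}$ has value 1 and $A_{s,1}$ has value 0. Indeed, $O_{s,1,1}$ is the only OR gate at $s$ with value 0, and it is an operand of $A_{s,1}$ only.

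Let $A^*$ be the AND of all inputs. Let $C_\alpha$ consist of these gates and the output $O^*=A^*\vee A_{s^*,\alpha}$, and put $G_\alpha=G(C_\alpha)$. There are at most $6(\ell+1)|\Gamma|+7$ vertices other than inputs. This is at most $cd$ for a constant $c$ that depends only on $k$. Choose the number of inputs so that there are $n$ vertices in total.

The circuit $C_0$ always has value 1, while $C_1$ has value 1 exactly when all inputs are 1. Claims 1 and 2 follow from Theorem 7.

*The action of flips.* Let $G^*$ be $G_\alpha$ without the edge $O^*\leftrightarrow A_{s^*,\alpha}$. This graph does not depend on $\alpha$. Give $A_{s,\gamma}$ the *support* $\{s\}$, give $O_{s,\alpha,\beta}$ the support $\{p(s),q(s)\}$, and give all other vertices empty support. A flip $f$ acts on the vertices whose support lies in its domain by
$$
A_{s,\gamma}\mapsto A_{s,\gamma+f(s)},\qquad
O_{s,\alpha,\beta}\mapsto O_{s,\alpha+f(p(s)),\,\beta+f(q(s))},
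$$
and it fixes the vertices with empty support. The AND gates at one site form a *class*, as do the OR gates at one site. Each remaining vertex forms its own class. A flip permutes every class on which it acts, preserves supports, and is its own inverse.

We prove the following statement by induction on formulas.

> $(\ast)$ Let $\varphi$ have width at most $k+2$ and depth at most $j$. Let $\bar a$ assign vertices to its free variables, and let $f$ be a $j\mu$-admissible flip on the union $U$ of their supports. Then $\varphi(\bar a)$ holds in $G^*$ if and only if $\varphi(f\bar a)$ does.

Since $f$ is its own inverse, one implication suffices in each case.

*Atomic formulas.* A 0-admissible flip vanishes on level 0, because $\|\{s\}\|_0=0$ there. It satisfies $f(s)+f(p(s))+f(q(s))=0$ whenever these values are defined, because $\|\partial\{s\}\|_0=1$. The first property preserves the edges $A_{s,1}\to H$ on level 0. The second preserves the edges $A_{s,\gamma}\to O_{s,\alpha,\beta}$. Every flip preserves the edges $O_{s,\alpha,\beta}\to A_{p(s),\alpha}$ and $O_{s,\alpha,\beta}\leftrightarrow A_{q(s),\beta}$. The presence of any other edge depends only on the classes of its endpoints. Equality and the vertices $X$ and $Y$ are preserved as well. This proves $(\ast)$ for rule 1, and rule 2 is immediate.

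*Counting.* For each class, Lemma 11 with $r=1$ extends $f$ to a $(j-1)\mu$-admissible flip on $U$ and the support of that class. By induction, this flip maps the witnesses for $\bar a$ in the class bijectively to the witnesses for $f\bar a$ in the class. The total numbers of witnesses are therefore equal.

*Paths.* Suppose that $\varphi(\bar a)$ is witnessed by a $\psi$-path $\bar a_0,\dots,\bar a_r$. Let $U_i$ be the union of $U$ and the supports of $\bar a_{i-1}$ and $\bar a_i$. The bound on the width gives $|U_i|\leq4(k+2)=\kappa$. Take the $(j-1)\mu$-admissible flips $f_i$ provided by Lemma 11.

By induction, $\psi(f_i\bar a_{i-1},f_i\bar a_i)$ holds when the other free variables are moved by $f$. Consecutive flips agree on the support of $\bar a_i$, so these steps join into a $\psi$-path. Its endpoints are $f\bar a_0$ and $f\bar a_r$, because every $f_i$ extends $f$. This completes the proof of $(\ast)$.

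*Comparison of the graphs.* Let $e=\{s^*\}$. A site above level 0 belongs to $\hat e$ exactly when it is reached from $s^*$ by an odd number of sequences of the maps $p$ and $q$. Distinct sequences of length at most $\kappa$ reach distinct sites, since there are no cycles of length at most $2\kappa$. Thus $\hat e$ meets each of the top $\kappa+1$ levels, and $\|e\|_{d\mu}>\kappa$. The flip on $\{s^*\}$ with $f(s^*)=1$ is therefore $d\mu$-admissible.

Let $\theta$ be a sentence of width at most $k$ and depth at most $d$. Using two new variables $z$ and $z'$, replace each atomic formula $u\leftrightarrow v$ by
$$
(u\leftrightarrow v)\vee(u=z\wedge v=z')\vee(u=z'\wedge v=z).
$$
The resulting formula $\theta'(z,z')$ has width at most $k+2$ and depth at most $d$. The sentence $\theta$ holds in $G_\alpha$ exactly when $\theta'(O^*,A_{s^*,\alpha})$ holds in $G^*$. By $(\ast)$, this does not depend on $\alpha$. ∎

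We can now answer the question posed in the introduction.

**Corollary 13.** *For every finite list of sound path criteria there is a constant $b$ such that, for every $n>b$, some SMG on $n$ vertices has an identifying set of at most $b$ variables but no vertex that satisfies any of the criteria. Moreover, no sentence holds exactly when the effect is identifiable.*

**Proof.** Apply Theorem 12 with the width and depth of the sentence "some vertex satisfies one of the criteria", and let $b=cd$. By soundness the sentence is false in $G_1$, so it is false in $G_0$.

Suppose that a sentence characterized identifiability. The edges of $G^{\{z\}}$ are given by formulas in $z$. By Lemma 6, substituting these formulas into the sentence and requiring $z\notin\mathbf X\cup\mathbf Y$ would give a criterion satisfied by exactly the prunable variables. This contradicts the first claim. ∎

Applying the criteria again after each removal does not help, whatever order is used, because no first removal takes place.

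## 6. Recursive Pruning

A recursive procedure can do more than repeat a test. It can store subproblems and intermediate graphs and use them in later steps. The following definition allows any fixed number of relations to be stored.

**Definition 14 (recursive criterion).** A *recursive criterion* consists of relation symbols $Q_1,\dots,Q_m$ of positive arity, with $Q_1$ unary, and an update formula for each symbol. Update formulas are path formulas that may also use $Q_1,\dots,Q_m$ in atomic formulas. All relations are initially empty, and a *round* updates them simultaneously. The criterion is *complete in $r(n)$ rounds* if, for every identifiable effect in an SMG on $n$ vertices, $Q_1$ is the set of prunable variables after $r(n)$ rounds.

A single round may, for example, form a latent projection for every vertex and compute all ancestors and C-components in each projection.

**Theorem 15.** *Some recursive criterion is complete in $n+1$ rounds. If a recursive criterion is complete in $r(n)$ rounds, then there is an $\varepsilon>0$ such that $r(n)\geq\varepsilon n$ for all sufficiently large $n$.*

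**Proof.** For the first claim, let $Q_2(Z,R,V)$ state after round $i$ that $R\in\mathbf D$ and $V\notin\mathbf T_i(R)$, where the sets are computed in $G^{\{Z\}}$. This relation is empty for $i=0$. Its update uses only ancestors and C-components, so it is given by a path formula. Update $Q_1$ to contain $Z$ when $Z\notin\mathbf X\cup\mathbf Y$ and $Q_2(Z,R,X)$ holds for all $R\in\mathbf D$ and $X\in\mathbf X$. By Lemmas 5 and 6, $Q_1$ is correct after $n+1$ rounds.

For the second claim, let $k$ bound the arities and the widths of the update formulas, and let $d_0\geq1$ bound their depths. Substitute the formulas of each round into those of the next, renaming bound variables as needed. This does not increase the width beyond $k$. After $r$ rounds, $Q_1$ is therefore defined by a path formula of width at most $k$ and depth at most $d_0r$.

The sentence "$Q_1$ is nonempty after $r(n)$ rounds" has depth at most $d_0r(n)+1$. If $n>c\,(d_0r(n)+1)$, Theorem 12 gives graphs $G_0$ and $G_1$ on which this sentence has the same truth value. Completeness makes it true in $G_0$ and false in $G_1$. Hence $r(n)\geq(n/c-1)/d_0$. ∎

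Thus the standard recursion through ancestors and C-components already uses the optimal number of rounds in the worst case, up to a constant factor.

## 7. Discussion

Tikka and Karvanen (2018) showed by examples that recursion improves pruning. We have shown that, for criteria stated in terms of paths, recursion is necessary for completeness and must have linear depth. The order dependence that they observed is also unrestricted when pruning is carried out exhaustively: the possible outcomes can be the minimal true sets of any monotone circuit.

The impossibility result concerns the language of Definition 2, and both of its main restrictions matter. First, path formulas do not quantify over arbitrary sets of vertices. The hedge criterion does, and it is complete. Second, path formulas do not refer to an arbitrary numbering of the vertices. With a numbering they express exactly the properties in the complexity class NL (Immerman, 1987, 1988). By Corollary 9, a complete criterion in that larger language exists if and only if $\mathrm{NL}=\mathrm P$.

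The graphs of Theorem 12 are large, and simple criteria may still find most prunable variables in applications. It remains open which natural classes of graphs admit a complete finite list.
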